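# Sharp minimax estimation for current status censoring with unknown support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under current status censoring (CSC) one sees only whether a lifetime has ended by an independent monitoring time. The sharp minimax theory for this model treats the support of the lifetime as known. We remove that knowledge for distribution functions that have Sobolev smoothness $\alpha\ge2$ on their support and whose density is positive at both endpoints. The monitoring density is unknown, continuous and positive on a larger interval. The endpoints are estimated at rate $(n\ln n)^{-1/2}$, with a sharp constant that depends on $\alpha$. For the distribution function, the known-support constant is attained adaptively. For the density this remains true only if $\alpha\le5/2$. For every $\alpha>5/2$ the minimax integrated squared risk is an explicit constant times $(n\ln n)^{-1/2}$. One density estimator can be sharp minimax for all $\alpha$ in a set if and only if the set has at most one point above $5/2$. If monitoring times may be chosen in $k$ stages, the known-support rate is recovered if and only if $\alpha\le(3\cdot2^k-1)/2$.

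**Keywords and phrases:** Adaptation, density, endpoint, multistage design, Pinsker constant, survival analysis.

## 1. Introduction

The problem is to estimate the distribution of a lifetime $X$ when neither $X$ nor its support $[a,b]$ is observed. The data are $n$ independent copies of $(Z,\Delta)$, where $Z$ is a monitoring time and $\Delta=I(X\le Z)$. This is current status censoring (CSC). The estimands are the endpoints, the cumulative distribution function (cdf) $F$ and the density $f$. For the last two the risk is the mean integrated squared error (MISE).

For a known support the sharp theory is due to Efromovich. If $F$ has $\alpha$ derivatives, the optimal MISE is of order $n^{-2\alpha/(2\alpha+1)}$ for the cdf and $n^{-2(\alpha-1)/(2\alpha+1)}$ for the density. The constants were found in [6]. In [7] they are attained by a blockwise series estimator that knows neither $\alpha$ nor the monitoring density, provided the latter has a bounded derivative. The support is normalized to $[0,1]$, and its estimation is posed as an open problem in Section 7 of [7]. For direct observations such a normalization is harmless, because the sample extremes locate an endpoint of positive density within order $1/n$. We show that under CSC an unknown support changes the rate, the constant and the possibility of adaptation.

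Let us review the related literature. Smooth CSC estimators at interior points, with squared error $n^{-4/7}$ for a twice differentiable density, are studied in [11]. The results closest to our endpoint theorem concern direct samples from a density that vanishes linearly at its endpoint. For a parametric shift of such a density the rate $(n\ln n)^{-1/2}$ is classical [23, 15]. Hall [14] estimates an endpoint from a growing number of extreme order statistics when only the leading term of the tail is specified. In CSC the monitoring times with $\Delta=1$ have a density of this kind, so these papers suggest our endpoint rate. A similar divergence of information produces the logarithm in case 2 interval censoring [12]. Rates for change points in inverse problems are found in [18, 10], dose-response thresholds are estimated in [17], and multistage sampling for a change point is studied in [16].

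Assume that the density is positive at both endpoints, as it is for the pivots in the lower bound of [7]. To our knowledge the following conclusions are new.

1. The minimax variance for $a$ is asymptotic to $[\tau_\alpha f(a)g(a)\,n\ln n]^{-1}$, where $g$ is the monitoring density and $\tau_\alpha=1/2-1/(2\alpha-1)$.
2. The minimax MISE for the density is the known-support risk plus an explicit endpoint term, which dominates exactly when $\alpha>5/2$. In particular, the rate $n^{-4/7}$ for $\alpha=3$ is lost.
3. Sharp adaptation survives for the cdf. For the density it survives on $2\le\alpha\le5/2$ and fails for any two larger values of $\alpha$.
4. No one-stage design restores the known-support rate when $\alpha>5/2$. We find the exact number of stages that does.

Section 2 gives the assumptions and lower bounds. The support is estimated in Section 3, and the cdf and density in Section 4. Section 5 treats multistage monitoring. Proofs are in Section 6 and open problems in Section 7.

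We write $\ell=\ln n$, $\delta=(n\ell)^{-1/2}$, $\iota(t)=t$ and $\psi_j(t)=2^{1/2}\sin(\pi jt)$. The norm and inner product of $L_2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\Phi$ is the standard normal cdf. In upper bounds, generic constants $C$ and terms $o(1)$ are uniform over the function class. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly over the class.

## 2. Lower Bounds

**Assumption 1.** *$X$ and $Z$ are independent, and $Z$ takes values in $[0,1]$, where it has a continuous positive density $g$.*

Fix $c\in(0,1/3)$. For real $\alpha\ge2$ put $|v|_\alpha^2=\sum_{j\ge1}(\pi j)^{2\alpha}\langle v,\psi_j\rangle^2$. The class $\mathcal F(\alpha,Q)$ consists of all
$$F(x)=G\big((x-a)/L\big),\qquad L=b-a,$$
where $G$ is the cdf of a continuous density $p$ on $[0,1]$ and
$$|G-\iota|_\alpha^2\le Q,\qquad \min\{a,\,1-b,\,L,\,p(0),\,p(1)\}\ge c.\tag{2.1}$$
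With $\kappa_j=\langle G-\iota,\psi_j\rangle$ we have $p(t)=1+\sum_j\pi j\kappa_j2^{1/2}\cos(\pi jt)$. Thus $p$ lies in the usual cosine ellipsoid of order $\alpha-1$. The classes decrease in $\alpha$. Since $\|p'\|^2\le Q$, the densities $p$ are uniformly bounded and uniformly Hölder of order $1/2$. We set $f(a)=p(0)/L$ and $f(b)=p(1)/L$.

Call $F_0$ a *pivot* for $(\alpha,Q)$ if the inequalities (2.1) are strict and $\min p_0>0$. Put $Q_0=|G_0-\iota|^2_\alpha$ and
$$\mathcal F_n(F_0,\alpha,Q)=\{F\in\mathcal F(\alpha,Q):\ |a-a_0|+|b-b_0|+\sup|p-p_0|\le1/\ell\}.$$

Let $\beta=0$ stand for the cdf and $\beta=1$ for the density. The known-support risk is
$$\mathcal P_n(F,\alpha,Q,\beta)=\frac{L^{1-2\beta}}{2\beta+1}\,[Q(2\alpha+1)]^{\frac{2\beta+1}{2\alpha+1}}\Big[\frac{(\alpha-\beta)\,d}{\pi(\alpha+\beta+1)\,n}\Big]^{\frac{2(\alpha-\beta)}{2\alpha+1}}.\tag{2.2}$$
Here $d=L^{-2}\int_a^bF(1-F)g^{-1}dx$ is the coefficient of difficulty of [6, 7] in standardized time. The unknown support brings in
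$$\tau_\alpha=\frac12-\frac1{2\alpha-1},\qquad \sigma_z^2(F,\alpha)=\frac1{\tau_\alpha f(z)g(z)\,n\ln n},\quad z\in\{a,b\},\tag{2.3}$$
and the endpoint risk
$$\mathcal E_n(F,\alpha)=\frac{f(a)^2\sigma_a+f(b)^2\sigma_b}{\sqrt\pi}=\frac1{\sqrt{\pi\tau_\alpha n\ln n}}\Big[\frac{f(a)^{3/2}}{g(a)^{1/2}}+\frac{f(b)^{3/2}}{g(b)^{1/2}}\Big].\tag{2.4}$$
The quantities $L,d,f(a),f(b)$ are bounded away from zero and infinity on the class. Hence for $\beta=1$ we have $\mathcal E_n=o(\mathcal P_n)$ if $\alpha\le5/2$, and $\mathcal P_n=o(\mathcal E_n)$ if $\alpha>5/2$.

**Theorem 2.1 (Lower bounds).** *Let Assumption 1 hold, $\alpha\ge2$, and let $F_0$ be a pivot. Take suprema over $\mathcal F_n(F_0,\alpha,Q)$ and infima over all estimators, which may know $g,F_0,\alpha,Q$. Then*
$$\inf\sup\mathbb E_F(\check a-a)^2\ge(1+o(1))\,\sigma_a^2(F_0,\alpha),\tag{2.5}$$
*likewise for $b$, and*
$$\inf\sup\mathbb E_F\|\check F-F\|^2\ge(1+o(1))\,\mathcal P_n(F_0,\alpha,Q-Q_0,0),\tag{2.6}$$
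$$\inf\sup\mathbb E_F\|\check f-f\|^2\ge(1+o(1))\,[\mathcal P_n(F_0,\alpha,Q-Q_0,1)+\mathcal E_n(F_0,\alpha)].\tag{2.7}$$

Call a density estimator *sharp at $\alpha$* if for every $Q>0$
$$\sup_{F\in\mathcal F(\alpha,Q)}\frac{\mathbb E_F\|\check f-f\|^2}{\mathcal P_n(F,\alpha,Q,1)+\mathcal E_n(F,\alpha)}\le1+o(1).$$
Sharpness of a cdf estimator is defined in the same way, with denominator $\mathcal P_n(F,\alpha,Q,0)$. A uniform pivot has $Q_0=0$, so the constant 1 cannot be lowered.

The following heuristic explains $\tau_\alpha$. A status observed at $a+t$ carries Fisher information about $f(a)/t$ on $a$. Thus every dyadic scale of $t$ above $n^{-1/2}$ contributes equally. A shift of the endpoint by about $n^{-1/2}$ can be undone within the class at distance $n^{-1/(2\alpha-1)}$, and larger scales are then useless. The logarithmic length of the informative range is $\tau_\alpha\ln n$.

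An efficient estimator must use this whole range, and so it is misled by rougher distributions.

**Theorem 2.2 (No sharp adaptation).** *Let Assumption 1 hold, $2\le\alpha'<\alpha$, and let $F_0$ be a pivot for both $(\alpha,Q)$ and $(\alpha',Q')$.*

*(i) If $\sup_{\mathcal F_n(F_0,\alpha,Q)}\mathbb E_F(\check a-a)^2\le(1+o(1))\sigma_a^2(F_0,\alpha)$, then*
$$n\ln n\sup_{\mathcal F_n(F_0,\alpha',Q')}\mathbb E_F(\check a-a)^2\to\infty.$$

*(ii) If $\sup_{\mathcal F_n(F_0,\alpha,Q)}\mathbb E_F\|\check f-f\|^2\le(1+o(1))\mathcal E_n(F_0,\alpha)$, then*
$$\sqrt{n\ln n}\sup_{\mathcal F_n(F_0,\alpha',Q')}\mathbb E_F\|\check f-f\|^2\to\infty.$$

## 3. Support Estimator

The natural estimate $\tilde a=\min\{Z_l:\Delta_l=1\}$ has error of order $n^{-1/2}$, and we use it as a pilot. Put $t_l=Z_l-\tilde a$ and $r=\lceil\alpha-3/2\rceil$. Let $\hat\gamma_0,\dots,\hat\gamma_r$ minimize
$$\sum_{l:\,u<t_l\le h}\frac1{t_l}\Big(\Delta_l-\sum_{i=0}^r\gamma_it_l^i\Big)^2,\tag{3.1}$$
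and define
$$\hat a_\alpha=\tilde a-\hat\gamma_0/\hat\gamma_1,\qquad \hat f_{a,\alpha}=\hat\gamma_1,\qquad \hat W_{a,\alpha}=\sum_{l:\,u<t_l\le h}t_l^{-1}.\tag{3.2}$$
The window is
$$u=\ell^2n^{-1/2},\qquad h=\ell^{-1}n^{-1/(2\alpha-1)}.\tag{3.3}$$
The estimate $\hat a_\alpha$ is truncated to $[0,1]$. Here and below, a statistic whose formula is undefined is set to zero. The right endpoint is handled by reflecting the data into $(1-Z_l,1-\Delta_l)$, which preserves the class.

**Theorem 3.1 (Efficient endpoints).** *Let Assumption 1 hold and $\alpha\ge2$. Uniformly over $F\in\mathcal F(\alpha,Q)$,*
$$\mathbb E_F(\hat a_\alpha-a)^2=(1+o(1))\,\sigma_a^2(F,\alpha),\qquad (\hat f_{a,\alpha}\hat W_{a,\alpha})^{1/2}(\hat a_\alpha-a)\Rightarrow N(0,1).$$
*The same holds for $\hat b_\alpha$.*

The estimator attains (2.5) and yields confidence intervals without knowing $g$ or $Q$. By Theorem 2.2, its dependence on $\alpha$ cannot be removed.

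## 4. CDF and Density Estimation

We first estimate the standardized cdf $G$, using the blockwise shrinkage idea of [5, 7]. Binning the statuses removes the need to estimate $g$.

From the first $\lceil n/\ell\rceil$ observations compute $a^\circ=\min\{Z_l:\Delta_l=1\}$ and $b^\circ=\max\{Z_l:\Delta_l=0\}$. Cut $[a^\circ,b^\circ]$ into $J=\lceil n^{1/2}\rceil$ equal bins. Among the remaining observations, let $m_i$ be the number in bin $i$ and $\bar\Delta_i$ their mean status. Let the function $\bar\Delta(t)$ equal $\bar\Delta_i$ on the $i$th of $J$ equal cells of $[0,1]$, and let $q_{ij}$ be the integral of $\psi_j$ over that cell. Put $\hat\kappa_j=\langle\bar\Delta-\iota,\psi_j\rangle$.

Set $j_0=\lceil\ell^8\rceil$ and $j_k=j_{k-1}+\lceil j_{k-1}/\ell\rceil$, stopping at the first $j_k\ge n^{1/4}$. The blocks are $B_0=\{1,\dots,j_0\}$ and $B_k=\{j_{k-1}+1,\dots,j_k\}$. Put $\hat\lambda_0=1$, and for $k\ge1$
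$$\hat v_k=\sum_{j\in B_k}\sum_{i=1}^Jq_{ij}^2\frac{\bar\Delta_i(1-\bar\Delta_i)}{m_i},\qquad \tilde\lambda_k=1-\frac{\hat v_k}{\sum_{j\in B_k}\hat\kappa_j^2},\qquad\hat\lambda_k=\tilde\lambda_kI(\tilde\lambda_k>\ell^{-1/2}).$$
Define
$$\hat G=\iota+\sum_k\hat\lambda_k\sum_{j\in B_k}\hat\kappa_j\psi_j,\qquad \hat p=\hat G'.\tag{4.1}$$
The cdf estimator $\hat F$ is $\hat G((x-a^\circ)/(b^\circ-a^\circ))$ on $[a^\circ,b^\circ]$, extended by 0 and 1 and truncated to $[0,1]$.

The density estimator has a parameter $\alpha_*\ge2$. Let $\hat a$ be the point nearest to $\hat a_{\alpha_*}$ in the interval $\hat a_2\pm n^{-1/2}\ell^{-1/4}$, and let $\hat\sigma_a=(\hat f_{a,2}\hat W_{a,\alpha_*})^{-1/2}$. Define $\hat b$ and $\hat\sigma_b$ similarly. Write $T_{a,b}p(x)=(b-a)^{-1}p\big((x-a)/(b-a)\big)I(a\le x\le b)$, and set
$$\begin{aligned}\hat f_{\alpha_*}(x)=T_{\hat a,\hat b}\hat p(x)&+\hat f_{a,2}\Big[\Phi\Big(\frac{x-\hat a}{\hat\sigma_a}\Big)-I(x\ge\hat a)\Big]\\&+\hat f_{b,2}\Big[\Phi\Big(\frac{\hat b-x}{\hat\sigma_b}\Big)-I(x\le\hat b)\Big],\end{aligned}\tag{4.2}$$
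with values truncated to $[0,\ell]$. The last two terms blur each edge by the uncertainty in its location. Without them the endpoint risk is larger by the factor $\sqrt2$.

**Theorem 4.1 (Upper bounds).** *Let Assumption 1 hold and $\alpha_*\ge2$.*

*(i) $\hat F$ is sharp at every $\alpha\ge2$.*

*(ii) $\hat f_{\alpha_*}$ is sharp at every $\alpha\in[2,5/2]$.*

*(iii) If $\alpha>5/2$ and $\alpha\ge\alpha_*$, then $\mathbb E_F\|\hat f_{\alpha_*}-f\|^2\le(1+o(1))\,\mathcal E_n(F,\alpha_*)$ uniformly over $\mathcal F(\alpha,Q)$.*

In particular $\hat f_{\alpha_*}$ is sharp at $\alpha_*$. The fully data-driven $\hat f_2$ is rate optimal for all $\alpha\ge2$, and it loses at most the factor $(\tau_\alpha/\tau_2)^{1/2}<\sqrt3$.

**Corollary 4.1.** *Let Assumption 1 hold and $A\subset[2,\infty)$. There is a density estimator that is sharp at every $\alpha\in A$ if and only if $A$ has at most one point above $5/2$.*

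**Remark 4.1.** The cosine ellipsoid imposes boundary conditions on $p$, but they do not cause the phenomenon. For integer $\alpha\ge3$, replace the ellipsoid in (2.1) by $\|G^{(\alpha)}\|^2\le Q$. Then $\sigma_a^2$ and $\mathcal E_n$ remain the sharp risks for the endpoint and the density. This is verified after the proof of Corollary 4.1.

For example, let $Z$ be uniform, $c<1/4$, $\alpha=3$, and let the pivot be uniform on $[1/4,3/4]$. The local minimax variance of an endpoint is asymptotic to $5/(3n\ln n)$. The local minimax MISE of the density is approximately $5.83\,(n\ln n)^{-1/2}$ for large $n$.

## 5. Multistage Monitoring

In a controlled study the monitoring times are chosen by the experimenter. A *$k$-stage design* splits the $n$ subjects into $k$ groups. Each subject is monitored once, and the times for a group are arbitrary, possibly randomized, functions of the data from earlier groups.

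**Theorem 5.1.** *Fix $k\ge1$, $\alpha\ge2$ and $Q>0$. With infima over all $k$-stage designs and all estimators,*
$$\inf\sup_{\mathcal F(\alpha,Q)}\mathbb E_F|\check a-a|\asymp(n\ln n)^{-1+2^{-k}},$$
$$\inf\sup_{\mathcal F(\alpha,Q)}\mathbb E_F\|\check f-f\|^2\asymp n^{-2(\alpha-1)/(2\alpha+1)}+(n\ln n)^{-1+2^{-k}}.$$
*Thus the known-support rate is attainable if and only if $\alpha\le\alpha_k:=(3\cdot2^k-1)/2$.*

*Moreover, let $g$ be as in Assumption 1. There is a $k$-stage procedure whose first stage draws $n-o(n)$ times from $g$ and whose MISE is at most $(1+o(1))\mathcal P_n(F,\alpha,Q,1)$ uniformly over $\mathcal F(\alpha,Q)$, simultaneously for all $\alpha\in[2,\alpha_k]$ and all $Q$.*

The first thresholds are $5/2$, $11/2$ and $23/2$. So one follow-up stage of vanishing relative size restores the known-support constant, adaptively, for densities with up to four derivatives.

## 6. Proofs

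### Proof of Theorem 2.1

We use three lemmas. Write $f_a=f_0(a_0)$, $f_b=f_0(b_0)$ and $\mathcal I_\alpha=\tau_\alpha\operatorname{diag}(f_ag(a_0),f_bg(b_0))$. The first lemma constructs a least favorable family.

**Lemma 6.1.** *There are cdfs $F^\alpha_\theta$, $\theta\in\mathbb R^2$, with endpoints $a_0+\delta\theta_1$ and $b_0+\delta\theta_2$, and statistics $S_n^\alpha$, such that $F_0^\alpha=F_0$ and the following holds for each fixed $\theta$.*

*(a) $F_\theta^\alpha\in\mathcal F_n(F_0,\alpha,Q)$ for large $n$.*

*(b) Under $F_0$, the log-likelihood ratio of $F_\theta^\alpha$ is $\theta^\top S_n^\alpha-\theta^\top\mathcal I_\alpha\theta/2+o_P(1)$, and $S_n^\alpha\Rightarrow N(0,\mathcal I_\alpha)$. For $2\le\alpha'<\alpha$, the pair $(S_n^\alpha,S_n^{\alpha'})$ is jointly asymptotically normal with cross covariance $\mathcal I_{\alpha'}$.*

*(c) For $|y|\le\ell$, $f^\alpha_\theta(a_0+\delta y)=f_aI(y\ge\theta_1)+O(\sqrt{\delta\ell})$ and $f^\alpha_\theta(b_0+\delta y)=f_bI(y\le\theta_2)+O(\sqrt{\delta\ell})$.*

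**Proof.** In this proof $h=n^{-1/(2\alpha-1)}$ and $u=\delta\ell^{1/4}$. Take a smooth $\chi$ with values in $[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put $\rho(t)=\chi(4t)-\chi(t/h)$. Let $F_\theta=F^\alpha_\theta$ have the stated endpoints and the standardized cdf
$$G_\theta(t)=G_0(t)+\delta\theta_1f_a\rho(t)+\delta\theta_2f_b\rho(1-t).$$

The function $\rho$ has compact support in $(0,1)$. So for integers $m\ge1$ we have $|\rho|_m^2=\|\rho^{(m)}\|^2\le Ch^{1-2m}$, and Hölder's inequality extends the bound to real $m\ge1$. Hence
$$|G_\theta-G_0|_\alpha^2\le C\delta^2h^{1-2\alpha}=C/\ell,\qquad \sup|p_\theta-p_0|\le C\delta/h\le Cn^{-1/6}.$$
This proves (a). Part (c) holds because $p_\theta=p_0$ within distance $h$ of 0 and 1, and $p_0$ is Hölder of order $1/2$.

For (b), first consider monitoring times below $a_0+u$. There $F_0$ and $F_\theta$ are at most $Cu$, and both vanish below $a_0-u$. The sum of $(F_0+F_\theta)(Z_l)$ over these times has mean at most $Cnu^2=C\ell^{-1/2}$. Therefore all these statuses are 0 with probability tending to one, and they contribute $o_P(1)$ to the log-likelihood ratio. Times above $b_0-u$ are treated in the same way.

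Now let $z\in[a_0+u,b_0-u]$ and $t=(z-a_0)/L_0$. Under $\theta$ the standardized argument of $z$ is
$$t_\theta=t-\delta[\theta_1(1-t)+\theta_2t]/L_0+O(\delta^2).$$
For $t\le1/2$ this gives $G_0(t_\theta)-G_0(t)=-\delta\theta_1f_a+O(\delta\sqrt t)$. The difference $\rho(t_\theta)-\rho(t)$ vanishes for $t<h/2$. Otherwise it is $O(\delta/h)=O(\sqrt t)$, since $\delta\le h^{3/2}$. Consequently
$$F_\theta(z)-F_0(z)=-\delta\theta_1f_a\chi(t/h)+O(\delta\sqrt t),\qquad t\le1/2.\tag{6.1}$$
For $t\ge1/2$ the same formula holds with $\theta_2,f_b,1-t$ in place of $\theta_1,f_a,t$.

Let $t_l=(Z_l-a_0)/L_0$ and
$$U_l=\frac{\Delta_l-F_0(Z_l)}{F_0(Z_l)(1-F_0(Z_l))}I(a_0+u\le Z_l\le b_0-u),$$
$$S_n^\alpha=-\delta\sum_lU_l\big(f_a\chi(t_l/h),\ f_b\chi((1-t_l)/h)\big)^\top.$$
We have $F_0(1-F_0)\asymp\min(t,1-t)$, and $F_0(1-F_0)=f_aL_0t(1+o(1))$ for $t\le2h$. The first coordinate of $S_n^\alpha$ therefore has variance
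$$(1+o(1))\,n\delta^2f_ag(a_0)\ln(h/u)\to\tau_\alpha f_ag(a_0).$$
The second is similar, and the two are uncorrelated. In the cross covariance with $S_n^{\alpha'}$ the smaller value of $h$ appears, which gives $\mathcal I_{\alpha'}$. All summands are bounded by $C\delta/u\to0$, so joint normality follows.

The remaining log-likelihood ratio is $\sum_l\ln(1+V_l)$, where $V_l=(F_\theta-F_0)(Z_l)U_l$ is centered and $|V_l|\le C\delta/u$. By (6.1), $\sum_lV_l-\theta^\top S_n^\alpha$ has variance at most $Cn\delta^2\to0$. Also $\sum_lV_l^2\to\theta^\top\mathcal I_\alpha\theta$ in probability. Taylor's formula gives (b). ∎

The next lemma is a version of Hájek's bound and uniqueness theorem [13]. Its proof is Blyth's method [2] in two dimensions; compare [3].

Let $\eta\sim N(0,\Sigma)$ in $\mathbb R^2$ have density $\phi$. Let $H$ be a continuous map from $\mathbb R^2$ to a separable Hilbert space such that $\|H(\theta)-H(\theta')\|^2=D(\theta-\theta')$, where $D(y)\le C(1+|y|^2)$. Put
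$$\bar H(y)=\mathbb EH(y+\eta),\qquad r_H=\tfrac12\mathbb ED(\sqrt2\eta).$$
The variance of $H(y+\eta)$ is $r_H$, so
$$\|\bar H(y)-H(\theta)\|^2=\mathbb ED(y+\eta-\theta)-r_H.\tag{6.2}$$
In particular $\bar H$ has constant risk $r_H$ in the model $N(\theta,\Sigma)$.

**Lemma 6.2.** *Suppose that under $P_{n,0}$ we have $Y_n\Rightarrow N(0,\Sigma)$ and, for every $\theta$, the log-likelihood ratio of $P_{n,\theta}$ is $\ln[\phi(Y_n-\theta)/\phi(Y_n)]+o_P(1)$. For estimators $T_n$ put $R_n(\theta)=\mathbb E_{n,\theta}\|T_n-H(\theta)\|^2$.*

*(a) The supremum of $\liminf_n\max_{\theta\in\Theta}R_n(\theta)$ over finite sets $\Theta$ is at least $r_H$.*

*(b) If $\limsup_nR_n(\theta)\le r_H$ for all $\theta$, then $\|T_n-\bar H(Y_n)\|\to0$ in $P_{n,0}$-probability.*

**Proof.** For a finite measure $\mu$ with total mass $|\mu|$ define
$$m(y)=\int\phi(y-\theta)\mu(d\theta),\qquad A(y)=\int[H(\theta)-\bar H(y)]\phi(y-\theta)\mu(d\theta),$$
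and $\Gamma(\mu)=\int\|A\|^2/m$. In the Gaussian model the posterior mean is $\bar H+A/m$, and the Bayes risk is $r_H|\mu|-\Gamma(\mu)$.

Write $[y]=(1+|y|^2)^{1/2}$. For $0<\epsilon<1\le R$, give $\mu$ the density $w(\theta)=[\theta]^{-\epsilon}[\theta/R]^{-3}$. Then $|\nabla w|\le wq$, where $q(\theta)=\epsilon/[\theta]+3/(R[\theta/R])$. The inequality $[y+x]^{\pm1}\le\sqrt2\,[y]^{\pm1}[x]$ gives
$$m\ge w/C,\qquad |w(y+x)-w(y)|\le Cw(y)q(y)[x]^6,$$
with $C$ independent of $\epsilon$ and $R$. Since
$$A(y)=\mathbb E\big\{(H(y+\eta)-\bar H(y))(w(y+\eta)-w(y))\big\},$$
we get $\|A\|\le Cwq$ and
$$\Gamma(\mu)\le C\int wq^2\le C(\epsilon+R^{-\epsilon}).$$

Restrict $\mu$ to a large disc and then move its mass to a fine grid. By dominated convergence each step changes $\Gamma$ as little as we wish; the domination comes from $\|A\|^2/m\le\int\|H(\theta)-\bar H(y)\|^2\phi(y-\theta)\mu(d\theta)$. So for each $\varepsilon>0$ there is a finitely supported $\mu$ with $\Gamma(\mu)\le\varepsilon$ and $\mu\{|\theta|\le2\}\ge c_0$, where $c_0>0$ is absolute.

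Let $H_n$ be the posterior mean under this $\mu$ in the $n$th experiment. By Le Cam's first and third lemmas [22, Chapter 6], $P_{n,\theta}$ and $P_{n,0}$ are mutually contiguous, and $Y_n\Rightarrow N(\theta,\Sigma)$ under $P_{n,\theta}$. Also $H_n$ is bounded and equals $(\bar H+A/m)(Y_n)+o_P(1)$. Hence the Bayes risks converge, and
$$\int R_n\,d\mu=r_H|\mu|-\Gamma(\mu)+o(1)+\int\mathbb E_{n,\theta}\|T_n-H_n\|^2\mu(d\theta).\tag{6.3}$$
Dividing by $|\mu|\ge c_0$ proves (a).

Under the hypothesis of (b), the last term of (6.3) is at most $\varepsilon+o(1)$. The likelihood ratio of $\int P_{n,\theta}\,\mu(d\theta)$ with respect to $P_{n,0}$ is $(m/\phi)(Y_n)+o_P(1)$. On $\{|y|\le K\}$ we have $m/\phi\ge c_K>0$, with $c_K$ independent of $\varepsilon$. So for every $t>0$,
$$\limsup_nP_{n,0}(\|T_n-H_n\|>t)\le P(|\eta|>K)+2\varepsilon/(c_Kt^2).$$
The same bound holds for $\|H_n-\bar H(Y_n)\|$, because $\Gamma(\mu)\le\varepsilon$. Let $\varepsilon\to0$ and then $K\to\infty$. ∎

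Apply Lemma 6.2 to the family of Lemma 6.1, with $\Sigma=\mathcal I_\alpha^{-1}$ and $Y_n=\Sigma S_n^\alpha$. The choice $H(\theta)=\theta_1$ and $T_n=(\check a-a_0)/\delta$ gives (2.5).

For the density use the space $L_2(\mathbb R)^2$ and
$$H(\theta)(y)=\big(f_a[I(y\ge\theta_1)-I(y\ge0)],\ f_b[I(y\le\theta_2)-I(y\le0)]\big).$$
Then $D(\theta)=f_a^2|\theta_1|+f_b^2|\theta_2|$ and $\delta r_H=\mathcal E_n(F_0,\alpha)$. Given $\check f$, put
$$T_n(y)=\big(\check f(a_0+\delta y)-f_aI(y\ge0),\ \check f(b_0+\delta y)-f_bI(y\le0)\big)I(|y|\le\ell).$$
Lemma 6.1(c) yields, with a nonrandom $o(1)$,
$$\delta^{-1/2}\|\check f-f^\alpha_\theta\|\ge\|T_n-H(\theta)\|-o(1).\tag{6.4}$$
So the left side of (2.7) is at least $(1+o(1))\mathcal E_n(F_0,\alpha)$.

One of the two terms in (2.7) is always negligible relative to the other. The next lemma therefore completes the proof of Theorem 2.1. It is the known-support bound of [6], in the tradition of [20, 8]. We prove it because we need real $\alpha$ and sequential designs.

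**Lemma 6.3.** *Even if the support is known, the minimax MISE for $F^{(\beta)}$ over $\mathcal F_n(F_0,\alpha,Q)$ is at least $(1+o(1))\mathcal P_n(F_0,\alpha,Q-Q_0,\beta)$. Under any sequential design it is at least $C^{-1}n^{-2(\alpha-\beta)/(2\alpha+1)}$.*

**Proof.** Put $\gamma=\alpha-\beta$. Define $\Omega=\Omega(Q)\asymp n^{1/(2\alpha+1)}$ by the first identity below. The second follows by integration:
$$\frac d{\pi n}\int_0^\Omega\omega^{2\alpha}\Big[\Big(\frac\Omega\omega\Big)^\gamma-1\Big]d\omega=Q,\qquad\frac d{\pi n}\int_0^\Omega\omega^{2\beta}\Big[1-\Big(\frac\omega\Omega\Big)^\gamma\Big]d\omega=L^{2\beta-1}\mathcal P_n.\tag{6.5}$$
In this proof we use $\Omega=\Omega(Q_1)$ for a fixed $0<Q_1<Q-Q_0$, and we work in standardized time.

Let $V(t)=G_0(t)(1-G_0(t))/[L_0g(a_0+L_0t)]$, so that $\int V=d$. Fix a small $\varepsilon>0$ and an integer $K\ge3$. For $2\le k\le K-1$ let $C_k=[(k-1)/K,k/K]$ and $V_k=\min_{C_k}V$. Choose a smooth $w_k$ supported inside $C_k$, with $0\le w_k\le1$ and $K\int w_k\ge1-\varepsilon$. For $\omega\in\pi K\mathbb N\cap[\varepsilon\Omega,\Omega)$ put
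$$u_{k\omega}(t)=w_k(t)\sqrt{2K}\sin\omega t,\qquad s_{k\omega}^2=n^{-1}V_k[(\Omega/\omega)^\gamma-1].$$
The prior is $G=G_0+U$, where $U=\sum s_{k\omega}\zeta_{k\omega}u_{k\omega}$. The $\zeta_{k\omega}$ are i.i.d. with mean 0, variance 1, and a smooth compactly supported density whose Fisher information is at most $1+\varepsilon$. Surely $\sup|U'|\le C\Omega^2n^{-1/2}\le Cn^{-1/10}$, so $G$ is a cdf for large $n$.

We check that the prior concentrates on the class. Extend $w_k$ evenly with period 2, and let $\hat w_i$, $i\in\mathbb Z$, be its rapidly decreasing Fourier coefficients. Then $w_k\psi_j=\sum_i\hat w_i\psi_{j+i}$. Hence multiplication by $w_k$ is bounded in $|\cdot|_\alpha$, and $\omega^{-2\alpha}|u_{k\omega}|_\alpha^2\to K\int w_k^2\le1$.

It follows that $|U|_\alpha^2=\zeta^\top A\zeta$, where $A$ is positive semidefinite, $\operatorname{tr}A\le Q_1+o(1)$ by (6.5), and $\|A\|_{op}\le C\Omega^{2\alpha}/n\to0$. This quadratic form has variance at most $C\operatorname{tr}A^2\to0$. The cross term between $U$ and $G_0-\iota$ is centered, with variance at most $CQ_0\|A\|_{op}\to0$. So $|G-\iota|_\alpha^2\le Q$ with prior probability tending to one.

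Surely $\|U^{(\beta)}\|^2\le C\Omega^{2\beta+1}/n\le C\mathcal P_n$. Project any estimator onto the ball of this squared radius around $G_0^{(\beta)}$. Its loss does not increase and is at most $C\mathcal P_n$. Hence the minimax risk is at least the Bayes risk minus $o(\mathcal P_n)$.

Let $e_{k\omega}$ be $\sqrt{2K}\sin\omega t$ if $\beta=0$, or $\sqrt{2K}\cos\omega t$ if $\beta=1$, restricted to $C_k$. These functions are orthonormal. As a function of $\xi=s_{k\omega}\zeta_{k\omega}$, the coefficient $\langle G^{(\beta)},e_{k\omega}\rangle$ is affine, with slope at least $(1-2\varepsilon)\omega^\beta$ for large $n$. The sample's Fisher information for $\xi$ is at most $(1+o(1))n/V_k$.

The van Trees inequality [9] bounds a Bayes risk from below by the squared slope divided by the sum of the mean sample information and the prior information. Applying it to each coefficient and using Bessel's inequality, the Bayes risk for $G^{(\beta)}$ is at least
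$$\frac{(1-2\varepsilon)^2}{1+2\varepsilon}\sum_{k,\omega}\frac{\omega^{2\beta}V_k}n\big[1-(\omega/\Omega)^\gamma\big].$$
Compare this with (6.5), and let $\varepsilon\to0$, $K\to\infty$ and $Q_1\uparrow Q-Q_0$.

Under a sequential design the information for each $\xi$ is at most $Cn$, because $u_{k\omega}$ is bounded and supported away from 0 and 1. The same argument with fixed $K$ and $\varepsilon$ gives the second claim. ∎

### Proof of Theorem 2.2

In either case use the corresponding $H$ and $T_n$ above. Lemma 6.2(b), together with (6.4) in case (ii), gives
$$T_n-\bar H(\mathcal I_\alpha^{-1}S_n^\alpha)\to0$$
in probability under $F_0$. By contiguity this also holds under $F_\theta^{\alpha'}$. Under that distribution, Lemma 6.1(b) and Le Cam's third lemma give
$$\mathcal I_\alpha^{-1}S_n^\alpha\Rightarrow N\big((\tau_{\alpha'}/\tau_\alpha)\theta,\ \mathcal I_\alpha^{-1}\big).$$
By Fatou's lemma and (6.2),
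$$\liminf_n\mathbb E_{F_\theta^{\alpha'}}\|T_n-H(\theta)\|^2\ge\mathbb ED\big((\tau_{\alpha'}/\tau_\alpha-1)\theta+\sqrt2\eta\big)-r_H.$$
Since $\tau_{\alpha'}<\tau_\alpha$, the right side tends to infinity with $\theta_1$. This proves (i). Together with (6.4) for $\alpha'$, it proves (ii). ∎

### Proof of Theorem 3.1

Put $s=\alpha-1/2$, so that $1\le r<s\le r+1$.

**Lemma 6.4.** *For $F\in\mathcal F(\alpha,Q)$ there is a polynomial $P$ of degree at most $r$, with uniformly bounded coefficients, $P(0)=0$ and $P'(0)=f(a)$, such that $|F(a+t)-P(t)|\le Ct^s\ln(e/t)$ for $0<t\le L$.*

**Proof.** By the Cauchy–Schwarz inequality, $\sum_jj^r|\kappa_j|\le C$. So the sine series of $G-\iota$ may be expanded termwise to order $r$. The Taylor remainder of $\sin y$ is at most $C\min(y^r,y^{r+1})$. Hence the squared remainder for $G(t)$ is at most
$$CQ\Big(t^{2r+2}\sum_{j\le1/t}j^{2r+2-2\alpha}+t^{2r}\sum_{j>1/t}j^{2r-2\alpha}\Big)\le Ct^{2s}\ln(e/t).$$
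Rescaling by $L$ finishes the proof. ∎

The next lemma is general enough to serve Section 5 as well.

**Lemma 6.5.** *Let $F\in\mathcal F(\alpha,Q)$. Apply (3.1)–(3.2) to $m\le n$ i.i.d. observations whose monitoring law has density $g_n$ on $[a,a+2h]$. Put $\nu=mg_n(a)$, $\Lambda=\ln(h/u)$ and $\sigma^2=1/(f(a)\nu\Lambda)$. Suppose that $g_n/g_n(a)=1+o(1)$ uniformly on $[a,a+2h]$ and that, for a fixed $\epsilon>0$,*
$$\ell^3u^{-2}\le\nu\le n^2,\qquad \nu h^{2s}\ln^2(e/h)\le1,\qquad n^\epsilon u\le h\le1.\tag{6.6}$$
*Then, uniformly, $(\hat a_\alpha-a)/\sigma\Rightarrow N(0,1)$ and its second moment tends to 1. Moreover, w.o.p.*
$$|\hat a_\alpha-a|\le C\ell\sigma,\qquad\hat f_{a,\alpha}=f(a)+o(1),\qquad\hat W_{a,\alpha}=\nu\Lambda(1+o(1)).$$
*The last relation needs only $F\in\mathcal F(2,Q)$.*

**Proof.** Conditions (6.6) imply $\nu h^2\ge n^{2\epsilon}$, $h\to0$ and $\Lambda\asymp\ell$.

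*The pilot and the design.* Put $x_0=\tilde a-a\ge0$. Since $F(a+t)\ge t/C$ for small $t$, we have $P(x_0>t)\le\exp(-\nu t^2/C)$ for $t\le2h$. So w.o.p. $x_0\le\ell\nu^{-1/2}=o(u)$.

Let $N(t)$ count the monitoring times in $(a,a+t]$. Chernoff's bound on a geometric grid of ratio $1+1/\ell$ shows that w.o.p. $N(t)=\nu t(1+o(1))$ uniformly on $[u,2h]$. Integration by parts then gives, for sums over $u<t_l\le h$,
$$\sum t_l^{-1}=\nu\Lambda(1+o(1)),\qquad\sum t_l^{-1}(t_l/h)^i=\nu(i^{-1}+o(1)),\quad1\le i\le2r.\tag{6.7}$$
This proves the claim about $\hat W_{a,\alpha}$.

*The weights.* Let $\mathbf x_l=(1,t_l/h,\dots,(t_l/h)^r)^\top$ and $M=\sum t_l^{-1}\mathbf x_l\mathbf x_l^\top$. The matrix $(1/(i+j))_{i,j=1}^r$ is positive definite. By (6.7) and block inversion, the $(0,0)$ entry of $\nu M^{-1}$ is $(1+o(1))/\Lambda$, the rest of that row is $O(1/\Lambda)$, and all entries are $O(1)$. Thus $\hat\gamma_0=\sum w_l\Delta_l$ and $\hat\gamma_1=\sum w_l'\Delta_l$, where
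$$|w_l|\le\frac C{\nu\Lambda t_l},\quad\sum w_l^2t_l=\frac{1+o(1)}{\nu\Lambda},\quad|w_l'|\le\frac C{\nu ht_l},\quad\sum w_l'^2t_l\le\frac C{\nu h^2}.\tag{6.8}$$

*The bias.* Condition on all monitoring times and on $\tilde a$. The event $\{\tilde a=Z_i\}$ involves only statuses at times up to $Z_i$. So the later statuses remain independent Bernoulli variables with means $F(Z_l)$.

By Lemma 6.4 and (6.6), $|F(Z_l)-P(x_0+t_l)|\le C(t_l/h)\nu^{-1/2}$ in the window. The fit reproduces polynomials, and the window holds at most $C\nu h$ points. Hence the bias of $\hat\gamma_0$ for $P(x_0)$ is at most $C\nu^{-1/2}/\Lambda=o(\sigma)$. The bias of $\hat\gamma_1$ for $P'(x_0)$ is at most $C(\nu h^2)^{-1/2}$.

*The noise.* In the window, $\operatorname{Var}\Delta_l=f(a)t_l(1+o(1))$. By (6.8), the centered intercept $\xi$ has conditional variance $f(a)^2\sigma^2(1+o(1))$, and its summands are bounded by $C\sigma(\nu u^2)^{-1/2}\le C\sigma\ell^{-3/2}$. The Berry–Esseen theorem gives $\xi/(f(a)\sigma)\Rightarrow N(0,1)$ uniformly. Bernstein's inequality gives, w.o.p.,
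$$|\xi|\le\ell\sigma,\qquad |\hat\gamma_1-P'(x_0)|\le C\ell(\nu h^2)^{-1/2}\le C\ell n^{-\epsilon}.$$

Finally, $P(x_0)=f(a)x_0+O(x_0^2)$, $P'(x_0)=f(a)+O(x_0)$ and $x_0\le n^{-\epsilon}$. Therefore, w.o.p.,
$$\hat a_\alpha-a=x_0-\hat\gamma_0/\hat\gamma_1=-(1+o(1))\,\xi/f(a)+o(\sigma).$$
The exceptional event is negligible for the second moment because $|\hat a_\alpha-a|\le1$. ∎

For the window (3.3) and $\nu=ng(a)$, conditions (6.6) hold for large $n$, and $\Lambda=\tau_\alpha\ell(1+o(1))$. Theorem 3.1 follows. ∎

### Proof of Theorem 4.1

**Lemma 6.6.** *For $\alpha\ge2$, $F\in\mathcal F(\alpha,Q)$ and $\beta\in\{0,1\}$, w.o.p.*
$$\|\hat G^{(\beta)}-G^{(\beta)}\|^2\le(1+o(1))L^{2\beta-1}\mathcal P_n(F,\alpha,Q,\beta).$$

**Proof.** As in Lemma 6.5, w.o.p. $|a^\circ-a|+|b^\circ-b|\le\ell^2n^{-1/2}$. By Chernoff's bound, w.o.p. $m_i=(1+o(1))nLg(a+Li/J)/J$ for all $i$. Condition on the first subsample and on all monitoring times, with these relations in force.

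The variables $\eta_i=\bar\Delta_i-\mathbb E\bar\Delta_i$ are independent. By Hoeffding's lemma they are sub-Gaussian with variance proxy $CJ/n$. On cell $i$ we have $|\mathbb E\bar\Delta_i-G(t)|\le C\ell^2n^{-1/2}$. Hence
$$\hat\kappa_j=\kappa_j+e_j+\xi_j,\qquad\sum_je_j^2\le C\ell^4/n,\qquad\xi_j=\sum_iq_{ij}\eta_i.$$
By Bessel's inequality the matrix $(q_{ij})$ has operator norm at most $J^{-1/2}$. In particular, w.o.p. the block $B_0$ contributes at most $\ell^C/n$ to the loss.

Uniformly for $j_0<j\le2n^{1/4}$, Riemann approximation and the Riemann–Lebesgue lemma for an equicontinuous family give
$$n\operatorname{Var}\xi_j=\int_0^1\frac{G(1-G)}{Lg(a+Lt)}\psi_j^2\,dt+o(1)=d+o(1).$$

Fix a block $B=B_k$ with $k\ge1$, and restrict all vectors to it. We have $|B|\ge\ell^7$ and $v:=\mathbb E|\xi|^2=(1+o(1))d|B|/n$. W.o.p. $\max|\eta_i|\le\ell n^{-1/4}$, and so $\hat v_k=v(1+O(1/\ell))$.

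The Hanson–Wright inequality [21] states that, for independent centered sub-Gaussian variables with variance proxy $\varsigma^2$,
$$P\big(|\eta^\top A\eta-\mathbb E\eta^\top A\eta|>t\big)\le2\exp\Big\{-C^{-1}\min\Big(\frac{t^2}{\varsigma^4\|A\|_{HS}^2},\frac t{\varsigma^2\|A\|_{op}}\Big)\Big\}.$$
Applied to $|\xi|^2$, it shows that $\big||\xi|^2-v\big|\le v/\ell$ except with probability $2\exp(-|B|/(C\ell^2))$. The sub-Gaussian tail bound gives the same probability for $|\xi^\top\kappa|\le|\kappa|v^{1/2}/\ell$. Also $|e|^2\le Cv/\ell^3$. So w.o.p., on all blocks at once, $\zeta=e+\xi$ satisfies
$$\big||\zeta|^2-v\big|\le Cv/\ell,\qquad|\zeta^\top\kappa|\le C|\kappa|v^{1/2}/\ell.\tag{6.9}$$

Put $x=|\kappa|^2/v$ and $\lambda=x/(1+x)$. By (6.9), $|\tilde\lambda_k-\lambda|\le C/(\ell(1+x))$ and
$$|\hat\lambda_k\hat\kappa-\kappa|^2\le(1+C/\ell)\,v\,[(1-\hat\lambda_k)^2x+\hat\lambda_k^2]=(1+C/\ell)\,v\,[\lambda+(1+x)(\hat\lambda_k-\lambda)^2].$$
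If $\hat\lambda_k>0$, then $\lambda\ge\ell^{-1/2}/2$ and the last bracket is $\lambda+O(\ell^{-2})$. If $\hat\lambda_k=0$, then $\lambda\le2\ell^{-1/2}$ and the bracket is $x=\lambda(1+o(1))$. In both cases
$$|\hat\lambda_k\hat\kappa-\kappa|^2\le(1+o(1))v\lambda=(1+o(1))\min_\mu\,[(1-\mu)^2|\kappa|^2+\mu^2v].$$

Take $\mu=[1-(\pi j_{k-1}/\Omega)^\gamma]_+$, with $\gamma=\alpha-\beta$ and $\Omega=\Omega(Q)$ from (6.5). Note that $j_k/j_{k-1}\to1$ uniformly and $\Omega=O(n^{1/5})$. Sum over the blocks with weights $(\pi j)^{2\beta}$ and add the omitted frequencies. The loss is at most
$$(1+o(1))\Big\{Q\Omega^{-2\gamma}+\frac d{\pi n}\int_0^\Omega\omega^{2\beta}[1-(\omega/\Omega)^\gamma]^2d\omega\Big\}.$$
By (6.5) the expression in braces equals $L^{2\beta-1}\mathcal P_n$. ∎

For large $n$ the final truncations do not increase the losses, and they bound the losses by $\ell^2$. So we may work on events of overwhelming probability. Since $G$ is Lipschitz,
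$$\|\hat F-F\|\le(1+o(1))L^{1/2}\|\hat G-G\|+C\ell^2n^{-1/2},$$
which proves (i).

For the density, extend $p$ by its boundary values to a function $\bar p$ on $\mathbb R$. With $L'=b'-a'$,
$$T_{a',b'}p(x)=L'^{-1}\big[\bar p((x-a')/L')-p(0)I(x<a')-p(1)I(x>b')\big].$$
Because $\|p'\|\le C$, the first term is a Lipschitz $L_2[0,1]$-valued function of $(a',b')$ near $(a,b)$. Hence
$$T_{a',b'}p-f=f(a)[I(x\ge a')-I(x\ge a)]+f(b)[I(x\le b')-I(x\le b)]+R,\tag{6.10}$$
where $\|R\|\le C(|a'-a|+|b'-b|)$.

Write $\sigma_a=\sigma_a(F,\alpha_*)$. For every $\alpha\ge2$, Lemma 6.5 shows that w.o.p. $|\hat a-a|\le C\ell\delta$, $\hat f_{a,2}=f(a)+o(1)$ and $\hat\sigma_a=\sigma_a(1+o(1))$. Inserting (6.10) into (4.2) gives
$$\hat f_{\alpha_*}-f=T_{\hat a,\hat b}(\hat p-p)+E_a+E_b+R',\qquad\|R'\|^2=o(\delta).\tag{6.11}$$
Here $E_a(x)=f(a)[\Phi((x-\hat a)/\hat\sigma_a)-I(x\ge a)]$, and $E_b$ is its counterpart at $b$.

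By Lemma 6.6 the first term of (6.11) has squared norm at most $(1+o(1))\mathcal P_n$. Gaussian tails give $\langle E_a,E_b\rangle=o(\delta)$. With $\zeta$ standard normal,
$$\|E_a\|^2\le f(a)^2\hat\sigma_a\Upsilon\Big(\frac{a-\hat a}{\hat\sigma_a}\Big),\qquad\Upsilon(z)=\int_{\mathbb R}[\Phi(y)-I(y\ge z)]^2dy=\mathbb E|\zeta-z|-\pi^{-1/2}.$$

For every $\alpha\ge2$ we have $\mathbb E|\hat a-a|\le C\delta+n^{-1/2}\ell^{-1/4}=o(n^{-1/2})$. So the edges contribute $o(n^{-1/2})$, which is $o(\mathcal P_n)$ when $\alpha\le5/2$. Minkowski's inequality proves (ii).

If $\alpha\ge\alpha_*$, Lemma 6.5 applies to both $\hat a_2$ and $\hat a_{\alpha_*}$. The estimate $\hat a$ lies between them and equals $\hat a_{\alpha_*}$ with probability tending to one. So $(\hat a-a)/\sigma_a$ is uniformly asymptotically standard normal, with bounded second moment. Since $\Upsilon$ is Lipschitz and $\mathbb E\Upsilon(\zeta)=\pi^{-1/2}$, the edges contribute at most $(1+o(1))\mathcal E_n(F,\alpha_*)$. If also $\alpha>5/2$, the first term of (6.11) is negligible. This proves (iii). ∎

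**Proof of Corollary 4.1.** For sufficiency use Theorem 4.1, with $\alpha_*$ equal to the point of $A$ above $5/2$, or $\alpha_*=2$ if there is none. For necessity, suppose an estimator is sharp at $\alpha$ and $\alpha'$, where $\alpha>\alpha'>5/2$. Its risk over $\mathcal F(\alpha',Q)$ is then $O(\delta)$. This contradicts Theorem 2.2(ii) at a uniform pivot. ∎

**Verification of Remark 4.1.** The lower bounds persist because $\|\rho^{(\alpha)}\|=|\rho|_\alpha$ in Lemma 6.1. Since $0\le G\le1$, the derivatives of $G$ of order below $\alpha$ are uniformly bounded. Lemma 6.4 then follows from Taylor's formula and the Cauchy–Schwarz inequality.

Only $\hat p$ must be changed. Project $\bar\Delta$ onto piecewise quadratics on $m=\lceil n^{1/7}\rceil$ equal cells, and differentiate on each cell. Differentiation has norm at most $Cm$ on this space. The decomposition in Lemma 6.6 bounds the conditional risk by $C(m^{-4}+m^2\ell^4/n+m^3/n)=o(\delta)$, which suffices in (6.11). ∎

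### Proof of Theorem 5.1

*Lower bounds.* The term $n^{-2(\alpha-1)/(2\alpha+1)}$ comes from Lemma 6.3. For the other term we argue stage by stage, as is done for batched bandits [19].

Let $F_a$ be uniform on $[a,b_0]$, with $a$ in a fixed interval $I_0=[a_0,a_0+w_0]$ on which (2.1) holds. Take $a\le a'\le a+w$. Then $|F_a-F_{a'}|\le Cw$, we have $F_a(z)\ge z-a$ for $a\le z\le1$, and $(1-F_{a'})/(1-F_a)=1+O(w)$ below $b_0$. So the squared Hellinger distance between the two laws of a status at time $z$ is at most
$$Cw^2/(w+|z-a|).\tag{6.12}$$

Put $w_j=(\varepsilon w_{j-1}/(n\ell))^{1/2}$, so that $w_k\asymp(n\ell)^{-1+2^{-k}}$. Let $P_a^j$ be the law of the first $j$ stages. We construct nested intervals $I_j=[a_j,a_j+w_j]$ such that, in total variation,
$$\sup_{a\in I_j}\operatorname{TV}(P_a^j,P^j_{a_j})\le t_j,\qquad t_0=0,\quad t_j=2t_{j-1}+C\sqrt\varepsilon.$$

Given $I_{j-1}$, let $\mu$ be the mean counting measure of the stage $j$ times under $P_{a_{j-1}}^{j-1}$. Its mass is at most $n$. Integrate (6.12), with $w=w_j$, against $\mu$, and average over $a$ in the left half of $I_{j-1}$. The result is at most $Cnw_j^2\ell/w_{j-1}=C\varepsilon$. Choose $a_j$ at which the integral does not exceed this bound.

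Suppose the past is drawn from $P_{a_{j-1}}^{j-1}$ and the stage $j$ statuses are drawn under either $a\in I_j$ or $a_j$. By subadditivity of the squared Hellinger distance, the two resulting laws differ by at most $C\sqrt\varepsilon$ in total variation. Restoring the true law of the past costs at most $t_{j-1}$ on each side. This completes the induction.

Choose $\varepsilon$ so that $t_k\le1/2$. The parameters $a_k$ and $a_k+w_k$ differ by $w_k$, and their densities are at squared distance at least $w_k$. Le Cam's two-point inequality gives both lower bounds.

*Upper bounds.* Let stages $2,\dots,k$ have $m$ subjects each, where $n/\ell\le m\le n/k$. The remaining subjects form stage 1, with times drawn from $g$. Put $\delta_j=(m\ell)^{-1+2^{-j}}$, so that $\delta_j^2=\delta_{j-1}/(m\ell)$. Stage 1 provides $\hat p$ and $\hat a^{(1)}=\hat a_2$.

At stage $j\ge2$, draw half of the times from the Cauchy law with center $\hat a^{(j-1)}$ and scale $\delta_{j-1}$. Times outside $[0,1]$ are moved to 0 or 1, which does not change their statuses. Compute $\hat a^{(j)}$ from these observations by (3.1)–(3.2), with $\alpha=2$ and
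$$u=\delta_jn^\epsilon,\qquad h=\delta_jn^{2\epsilon},\qquad\epsilon=2^{-k-2}.$$
The other half of the stage serves $b$ in the same way.

Put $y_j=|\hat a^{(j)}-a|/\delta_j$. We claim that $\mathbb Ey_j\le C$ and that $y_j\le\ell^C$ w.o.p. For $j=1$ this follows from Lemma 6.5. For $j\ge2$, condition on a past with $y_{j-1}\le\ell^C$. Then
$$\nu\asymp\frac m{\delta_{j-1}(1+y_{j-1})^2}=\frac1{\ell\,\delta_j^2(1+y_{j-1})^2}.$$
Since $h/\delta_{j-1}\to0$, the Cauchy density is asymptotically constant on $[a,a+2h]$. Since $\delta_j\le n^{-1/2}$ and $6\epsilon<1/2$, conditions (6.6) hold with $s=3/2$. Lemma 6.5 therefore applies, with $\sigma\le C\delta_j(1+y_{j-1})$, and the claim follows by induction. This proves the upper bound for the endpoint.

Estimate $f$ by $T_{\hat a^{(k)},\hat b^{(k)}}\hat p$, truncated to $[0,\ell]$. By (6.10) and Lemma 6.6, its root MISE is at most
$$(1+o(1))\,\mathcal P_{n-(k-1)m}^{1/2}+C\delta_k^{1/2}.$$
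The choice $m=\lfloor n/k\rfloor$ gives the stated rates. The choice $m=\lceil n\ell^{-1/2}\rceil$ gives $\delta_k=o(n^{-1+2^{-k}})$, which is $o(\mathcal P_n)$ whenever $2\alpha+1\le3\cdot2^k$. This proves the last assertion. ∎

## 7. Conclusion and further research

For densities that are positive at their endpoints, knowing the support is asymptotically irrelevant to the cdf and, when $\alpha\le5/2$, to the density. For smoother densities the two endpoints determine the first-order risk, and no estimator is sharp at two such values of $\alpha$. Multistage monitoring restores both the known-support constant and adaptation for $\alpha\le\alpha_k$.

These conclusions are asymptotic. For $\alpha=3$ the ratio $\mathcal E_n/\mathcal P_n$ grows only like $n^{1/14}(\ln n)^{-1/2}$, so neither term should be ignored at realistic sample sizes. The logarithmic factors in the windows and blocks were chosen for the proofs and would need recalibration for small samples.

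Several problems remain open:

1. For $\alpha>5/2$ we have shown that adaptation has a price and that it is at most $\sqrt3$. Its exact value over a range of $\alpha$ is unknown. Lemma 6.1 suggests a Gaussian problem of the type studied in [1, 4].
2. Theorem 5.1 gives the multistage endpoint rate, but not its constant.
3. Densities that vanish at an endpoint, and densities with interior jumps, lead to different local experiments.

## References

[1] Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Annals of Statistics* 12 864–879.

[2] Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics* 22 22–42.

[3] Brown, L. D. and Fox, M. (1974). Admissibility of procedures in two-dimensional location parameter problems. *Annals of Statistics* 2 248–266.

[4] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24 2524–2535.

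[5] Efromovich, S. (1985). Nonparametric estimation of a density with unknown smoothness. *Theory of Probability and its Applications* 30 557–568.

[6] Efromovich, S. (2021). Sharp minimax distribution estimation for current status censoring with or without missing. *Annals of Statistics* 49 568–589.

[7] Efromovich, S. (2022). Efficient nonparametric estimation of distribution for current status censoring. *Electronic Journal of Statistics* 16 998–1057.

[8] Efromovich, S. and Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statistica Sinica* 6 925–942.

[9] Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 59–79.

[10] Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Annals of Statistics* 34 350–372.

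[11] Groeneboom, P., Jongbloed, G. and Witte, B. I. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. *Annals of Statistics* 38 352–387.

[12] Groeneboom, P. and Ketelaars, T. (2011). Estimators for the interval censoring problem. *Electronic Journal of Statistics* 5 1797–1845.

[13] Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proceedings of the Sixth Berkeley Symposium* 1 175–194.

[14] Hall, P. (1982). On estimating the endpoint of a distribution. *Annals of Statistics* 10 556–568.

[15] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* New York: Springer.

[16] Lan, Y., Banerjee, M. and Michailidis, G. (2009). Change-point estimation under adaptive sampling. *Annals of Statistics* 37 1752–1791.

[17] Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a p-value framework in dose-response and regression settings. *Biometrika* 98 887–900.

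[18] Neumann, M. H. (1997). Optimal change-point estimation in inverse problems. *Scandinavian Journal of Statistics* 24 503–521.

[19] Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics* 44 660–681.

[20] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* 16 120–133.

[21] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18, no. 82.

[22] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge: Cambridge University Press.

[23] Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics* 43 113–122.
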